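# A Constant-Factor Approximation for Connected Facility Location with Hard Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *connected facility location with hard capacities*. The input is a metric on facilities and clients, an opening cost and a capacity for each facility, and a connectivity cost parameter. One has to open facilities, assign the clients (of unit or splittable demand) without exceeding any capacity, and join the open facilities by a Steiner tree. The objective is the sum of the opening costs, the assignment distances and the scaled tree length. The problem generalizes capacitated facility location, connected facility location and $k$-MST.

We give a deterministic polynomial-time constant-factor approximation algorithm that respects arbitrary non-uniform capacities. To our knowledge, earlier constant-factor results required uniform capacities and violated them. The algorithm cuts a fractional Steiner tree into overlapping *bundles* of facilities, and buys disjoint *anchor* bundles that absorb the rounding error. We also show that the connected minimum sum of radii problem of An and Kao behaves differently. With capacities and splittable demands given in binary, it is as hard to approximate as group Steiner tree, even if capacities may be exceeded by a constant factor.

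**Keywords and phrases** connected facility location, hard capacities, connected minimum sum of radii, approximation algorithms, Steiner trees

## 1 Introduction

In connected facility location, clients are assigned to open facilities, and the open facilities are joined by a Steiner tree that costs $M$ per unit of length. This is a standard model of a network in which endnodes are attached to a core of switches, and it has several constant-factor approximation algorithms [5, 8, 10, 18]. An and Kao [2] recently extended the LP-rounding approach to the *connected minimum sum of radii* problem, where facility $i$ pays $m_i$ times its longest assignment distance.

These algorithms rely on the fact that one open facility can take over the clients of its neighbors. A switch, however, has a limited number of ports, and a site holds a limited number of switches. This is modeled by *hard capacities*: facility $i$ can be opened once and can serve at most $u_i$ clients. Without connectivity, constant factors are known through local search [14] and through the LP relaxation of An, Singh and Svensson [3].

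Much less is known when both requirements are present. The closest work is by Friggstad, Rezapour and Salavatipour [6]. They developed a bicriteria LP rounding for lower bounds and uniform capacities, which violates the bounds by constant factors, and extended it to connected variants. Zhao and Xiao [19] handle hard capacities in a different model, where the network to be built joins clients to facilities. We know of no constant-factor algorithm for connected facility location that respects hard capacities.

The difficulty is that facilities must share their connections. Without capacities, one can build a core tree near the clients and charge each facility for a private path to it [8]. But suppose that $n$ facilities of capacity one lie together, away from the core, and all of them are needed. One path connects them all, while private paths cost $n$ times as much. Indeed, with $k$ clients, unit capacities, no opening costs and very large $M$, the problem becomes $k$-MST.

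### Our results and techniques

Throughout the paper, clients have integer demands that may be split among facilities. If all demands are one, each client is assigned to a single facility.

▶ **Theorem 1.** *There is a deterministic polynomial-time $O(1)$-approximation algorithm for connected facility location with arbitrary hard capacities and opening costs, for unit or splittable demands. It violates no capacity.*

The ratio we prove is $44160$, and we have not tried to optimize it. The theorem extends to the connected version of universal facility location [13].

▶ **Corollary 2.** *Theorem 1 holds, with four times the ratio, when the cost of each facility is an arbitrary nondecreasing function of its load. We assume that these functions vanish at zero, take values in $\mathbb Z_{\ge0}\cup\{\infty\}$, and can be evaluated in polynomial time.*

Our starting point is the cut constraint used in [2], which requires the fractional tree to carry the whole assignment of each client to a root (see also [10, 18]). We impose it on each commodity of the flow relaxation of [3]. Following the plan of [3], this reduces Theorem 1 to rounding the natural LP with a constant capacity violation. Without connectivity, that step is a theorem of Abrams et al. [1]. Its connected counterpart is our main technical result.

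▶ **Theorem 3.** *Consider a feasible solution of the natural relaxation (1)–(5) with root $t$, opening cost $X$, tree cost $Y$ and assignment cost $Z$. In polynomial time one can find a set $S$ of facilities in its support, a tree containing $S\cup\{t\}$, and a fractional assignment to $S$ with load at most $16u_i$ at each $i\in S$, of total cost at most $24X+228Y+269Z$.*

To prove it, we cut the fractional tree into *bundles*, which are groups of facilities that share one path to a core tree. Bundles cannot simply be treated as facilities. They overlap, and a client may use a bundle to a much larger extent than the bundle is open.

We therefore rank facilities by the capacity of their largest bundle, and split the assignment of each client at its median rank. The upper halves pay for disjoint *anchor* bundles of large capacity. The key point is that the cut constraints can pay for these anchors (Lemma 16). The lower halves carry the demand. They are rounded greedily, and each leftover fits into an anchor bundle.

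Finally, we show a limit for the objective of [2].

▶ **Theorem 4.** *Fix $\varepsilon>0$ and $\beta\ge1$. Unless NP has quasi-polynomial Las Vegas algorithms, connected minimum sum of radii with hard capacities, facility-dependent parameters $m_i$, and splittable demands given in binary has no polynomial-time $O(\log^{2-\varepsilon}k)$-approximation, where $k$ is the number of clients. This holds even if the algorithm may exceed capacities by the factor $\beta$.*

### Organization of this paper

Section 2 defines the problem and states two known tools. Section 3 describes the algorithm. Section 4 proves Theorems 1 and 3 and Corollary 2, and Section 5 proves Theorem 4.

## 2 Preliminaries

An instance has a finite set $V$ with a rational metric $d$, in which distinct points may be at distance zero. The set $V$ contains disjoint nonempty sets $F$ of facilities and $D$ of clients. Facility $i$ has an opening cost $f_i\in\mathbb Q_{\ge0}$ and a capacity $u_i\in\mathbb Z_{>0}$. Client $j$ has a demand $b_j\in\mathbb Z_{>0}$. We are also given $M\in\mathbb Q_{\ge0}$. All numbers are in binary, and we assume that the total capacity is at least the total demand.

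A solution consists of a set $S\subseteq F$, a tree $T$ on a subset of $V$ containing $S$, and an assignment $\sigma\in\mathbb Z_{\ge0}^{S\times D}$ with $\sum_i\sigma_{ij}=b_j$ and $\sum_j\sigma_{ij}\le u_i$. Its cost is

$$\sum_{i\in S}f_i+M\sum_{e\in T}d_e+\sum_{i,j}d(i,j)\,\sigma_{ij}.$$

The minimum cost is denoted by $\mathsf{OPT}$.

We describe assignments by *shipments*. A shipment moves an amount of demand between two points, at a cost equal to the amount times the distance. By the triangle inequality, a sequence of shipments that brings all demand to open facilities gives a fractional assignment with the same loads and no larger cost. If the loads respect the capacities, a minimum-cost flow computation gives an integral assignment of no larger cost.

### Notations

Let $E$ be the set of pairs of points of $V$, and let $\delta(U)$ be the set of pairs with exactly one point in $U$. For a vector $w$ and an index set $A$, we write $w(A)=\sum_{a\in A}w_a$. For $y\in\mathbb R^E$ let $d(y)=\sum_ed_ey_e$, and for $g\in\mathbb R^{F\times D}$ let $d(g)=\sum_{i,j}d(i,j)g_{ij}$. We write $\xi^+=\max\{\xi,0\}$.

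We use the following two results.

▶ **Fact 5** (Goemans and Williamson [7]). *Let $y\ge0$ satisfy $y(\delta(U))\ge1$ for every $U\subseteq V\setminus\{t\}$ that meets a set $W$. A tree containing $W\cup\{t\}$ of length at most $2d(y)$ can be found in polynomial time.*

▶ **Fact 6** (Bang-Jensen, Frank and Jackson [4]; algorithmic version by Post and Swamy [15]). *Consider a digraph with a root $t$ and nonnegative rational arc capacities, in which every other vertex has at least as much entering as leaving capacity. In polynomial time one can find out-arborescences rooted at $t$, not necessarily spanning, with positive weights of sum one, such that:*

- *those using an arc have total weight at most its capacity;*
- *those containing $v\neq t$ have total weight at least the minimum of $1$ and the maximum $t$–$v$ flow value.*

## 3 Approximation Algorithm

The algorithm tries every facility $t$ as the root. Fix one choice. The natural relaxation $\mathrm{LP}(b,u)$ has opening variables $x_i\in[0,1]$, edge variables $y_e\ge0$ and assignment variables $z_{ij}\ge0$. With $z_j(U)=\sum_{i\in U\cap F}z_{ij}$, its constraints are

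$$\begin{aligned}
z_j(F)&=1 &&\forall j\in D, &&(1)\\
z_{ij}&\le x_i &&\forall i\in F,\ j\in D, &&(2)\\
\textstyle\sum_j b_jz_{ij}&\le u_ix_i &&\forall i\in F, &&(3)\\
y(\delta(U))&\ge z_j(U) &&\forall j\in D,\ U\subseteq V\setminus\{t\}, &&(4)\\
y(\delta(U))&\ge x_i &&\forall U\subseteq V\setminus\{t\},\ i\in U\cap F. &&(5)
\end{aligned}$$

The objective is $X+Y+Z$, where

$$X=\sum_if_ix_i,\qquad Y=M\,d(y),\qquad Z=\sum_{i,j}b_j\,d(i,j)\,z_{ij}.$$

Constraints (4) and (5) can be separated by minimum cut computations. In this LP and in Theorem 3, we allow positive rational $b$ and $u$.

A solution $(S,T,\sigma)$ with $t\in S$ gives a feasible point of the same cost: $x$ and $y$ are the indicator vectors of $S$ and $T$, and $z_{ij}=\sigma_{ij}/b_j$. We call these the *integral points*.

### Strengthening the relaxation

We use a variant of the flow constraints of [3]. Let $C\subseteq D$, and let $g\in\mathbb Q_{\ge0}^{F\times C}$ be a *partial assignment*, meaning that

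$$\bar b_j:=b_j-\sum_ig_{ij}\ge0\quad(j\in C),\qquad \bar u_i:=u_i-\sum_{j\in C}g_{ij}\ge0\quad(i\in F).$$

The *residual system* of $(C,g)$ has variables $p_{jki}\ge0$ for $j,k\in C$ and $i\in F$. The variable $p_{jki}$ is the demand of $j$ that follows an alternating path whose last step goes from $k$ to $i$. With $p_{ji}=\sum_kp_{jki}$, the constraints are

$$\begin{aligned}
\textstyle\sum_ip_{ji}&=\bar b_j &&\forall j, &&(6)\\
\textstyle\sum_jp_{jki}&\le b_kz_{ik} &&\forall k,i, &&(7)\\
\textstyle\sum_jp_{ji}&\le\bar u_ix_i &&\forall i, &&(8)\\
p_{ji}&\le\bar b_jx_i &&\forall j,i, &&(9)\\
\textstyle\sum_{i\in U\cap F}p_{ji}&\le\bar b_j\,y(\delta(U)) &&\forall j,\ U\subseteq V\setminus\{t\}, &&(10)\\
\textstyle\sum_{j,k,i}\big(d(j,k)+d(k,i)\big)p_{jki}&\le Z+d(g). && &&(11)
\end{aligned}$$

▶ **Lemma 7.** *Given $(C,g)$ and a feasible point $(x,y,z)$ of $\mathrm{LP}(b,u)$, we can find in polynomial time either a solution of the residual system or a hyperplane that separates $(x,y,z)$ from all integral points.*

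Proof. We first show that the system is solvable at an integral point with assignment $\sigma$. For $k\in C$ and $i\in F$, send $(\sigma_{ik}-g_{ik})^+$ units of flow from $k$ to $i$, and $(g_{ik}-\sigma_{ik})^+$ units from $i$ to $k$. Client $j$ has net outflow $\bar b_j$. A facility $i$ with positive net inflow is open, and its net inflow is at most $\bar u_i$.

Decompose the flow into cycles and paths, each path going from a node of positive net outflow to a node of positive net inflow. Let $p_{jki}$ be the flow on paths that start at $j$ and end with the arc $(k,i)$. Then (6)–(9) hold. If the left side of (10) is positive, then $U$ contains an open facility, so $y(\delta(U))\ge1$ and (10) holds. The whole flow costs at most $Z+d(g)$, which gives (11) by the triangle inequality.

Now consider the given point. Constraint (10) says that, for each $j$, the supplies $p_{ji}$ can be sent from the facilities to $t$ under edge capacities $\bar b_jy_e$. Written with flow variables, the system has polynomial size, and its right-hand side is affine in $(x,y,z)$. If it has no solution, Farkas' lemma gives an affine inequality in $(x,y,z)$ that fails at the given point and holds wherever the system is solvable. ◀

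### Reducing to an instance with spare capacity

Let $(x,y,z)$ be feasible for $\mathrm{LP}(b,u)$. We test a single residual system, chosen by a maximum flow as in [3]. Open the facilities of

$$I=\{i\in F: x_i\ge1/192\}.$$

Build a network with arcs of capacity $b_j$ from a source to each client $j$, of capacity $2b_jz_{ij}$ from $j$ to each $i\in I$, and of capacity $u_i$ from each $i\in I$ to a sink. Take a maximum flow, and let $\tilde g_{ij}$ be its value on the arc $(j,i)$. Let $C$ and $I_0$ be the clients and facilities reachable from the source in the residual network. Then:

- the clients outside $C$ are fully assigned by $\tilde g$, and only to $I\setminus I_0$;
- the facilities of $I_0$ are saturated, and only by clients of $C$;
- $\tilde g_{ij}=2b_jz_{ij}$ for $j\in C$ and $i\in I\setminus I_0$.

Let $g$ equal $\tilde g$ on $I_0\times C$ and zero elsewhere. It follows that

$$\bar u_i=0\quad(i\in I_0),\qquad \bar b_j\ge2b_j\,z_j(I\setminus I_0)\quad(j\in C).\tag{12}$$

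Serve the clients outside $C$ according to $\tilde g$, and serve those in $C$ partially according to $g$. The demand $\bar b$ remains, and we will send all of it to $F\setminus I$.

Apply Lemma 7 to $(C,g)$. If it returns a hyperplane, we stop and report the hyperplane. Otherwise we have a solution $p$. Put

$$\omega_j=\sum_{i\notin I}p_{ji},\qquad q_{jk}=\sum_{i\in I}p_{jki},\qquad C^+=\{j\in C:\ \bar b_j>0,\ \omega_j\ge\bar b_j/4\}.$$

▶ **Lemma 8.** *The demand $\bar b$ can be shipped to $C^+$ so that at most $4q_{jk}$ units go from $j$ to $k$, and each $j\in C^+$ ends with an amount $b'_j\le3\bar b_j$.*

Proof. By (8) and (12), $p_{jki}=0$ for $i\in I_0$. Hence (7) and (12) give $\sum_jq_{jk}\le\bar b_k/2$ for all $k\in C$. By (6), $\sum_kq_{jk}\ge3\bar b_j/4$ for $j\in C\setminus C^+$. Thus, for every $W\subseteq C$,

$$4\sum_{j\in W,\,k\in C\setminus W}q_{jk}+3\bar b(W\cap C^+)\ \ge\ 3\bar b(W\setminus C^+)-2\bar b(W)+3\bar b(W\cap C^+)\ =\ \bar b(W).$$

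The claim follows from the max-flow min-cut theorem. ◀

Perform these shipments. The *reduced instance* has the facilities $F\setminus I$ with capacities $u_i/16$, and the clients $j\in C^+$ with $b'_j>0$. The metric and the root are unchanged. For this instance define

$$x'_i=192\,x_i,\qquad y'=192\,y,\qquad z'_{ij}=p_{ji}/\omega_j.$$

▶ **Observation 9.** *$(x',y',z')$ is feasible for $\mathrm{LP}(b',u/16)$.*

Proof. We have $x'\le1$ by the definition of $I$, and (1) and (5) are immediate. Since $\omega_j\ge\bar b_j/4$, constraints (9) and (10) give (2) and (4). Finally, $b'_j/\omega_j\le12$, so (8) gives $\sum_jb'_jz'_{ij}\le12u_ix_i=(u_i/16)\,x'_i$. ◀

We serve the reduced instance by Theorem 3. The rest of this section describes the procedure behind that theorem. **For this purpose, $(x,y,z)$ denotes an arbitrary feasible solution of an arbitrary $\mathrm{LP}(b,u)$.** Facilities with $x_i=0$ are removed from $F$ but remain in $V$.

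### The core and the bundles

As in the filtering of [17], let

$$R_j=2\sum_id(i,j)z_{ij},\qquad N_j=\{i\in F:d(i,j)\le R_j\}.$$

Markov's inequality gives $z_j(N_j)\ge1/2$.

Start with $K=\{t\}$. Scan the clients by nondecreasing $R_j$, and add $j$ to $K$ if its distance to $K$ exceeds $2R_j$. We call $K$ the *core*. Its clients play the role of the proxy clients of [2]. The *depth* $h(v)$ of a point $v$ is its distance to the final set $K$. The function $h$ is 1-Lipschitz, and

$$h(j)\le2R_j\quad(j\in D),\qquad h(i)\le3R_j\quad(i\in N_j).\tag{13}$$

Call facility $i$ *light* if $f_i<Mh(i)$, and *heavy* otherwise. Let $\kappa_i=\max\{f_i,Mh(i)\}$.

We now construct a family $\mathcal P$ of facility sets, called *bundles*, with repetitions allowed. Each bundle $P$ has a weight $\lambda_P>0$ and a price $c_P$. To *buy* $P$ is to open its facilities and join them to $K$, which will cost at most $c_P$.

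Each heavy facility $i$ forms a bundle $\{i\}$ of weight $x_i$ and price $f_i+Mh(i)$.

For the light facilities, replace each edge $e$ by two opposite arcs of capacity $y_e$ and apply Fact 6. We obtain a convex combination of trees containing $t$, of average length at most $2d(y)$. By (5), each light facility $i$ lies in trees of total weight at least $x_i$. *Mark* $i$ in trees of total weight exactly $x_i$. This requires splitting at most one tree into two copies per facility.

Double and shortcut each tree to get a closed walk $t,i_1,\dots,i_n,t$ through its marked facilities. Cut $i_1,\dots,i_n$ into segments from left to right. The segment starting at $i_\mu$ is the longest one, $P=\{i_\mu,\dots,i_\nu\}$, that satisfies

$$\sum_{l=\mu+1}^{\nu}\big(f_{i_l}+M\,d(i_{l-1},i_l)\big)\le\tfrac13Mh(i_\mu).\tag{14}$$

Each segment is a bundle. Its weight is that of its tree, and its price is

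$$c_P=f(P)+Mh(i_\mu)+M\sum_{l=\mu+1}^{\nu}d(i_{l-1},i_l).$$

▶ **Lemma 10.** *For every facility $i$ we have $\sum_{P\ni i}\lambda_P=x_i$. Every bundle $P\ni i$ satisfies $\operatorname{diam}(P)\le h(i)/2$ and $c_P\le4\kappa_i$.*

Proof. The first claim holds by construction, and the others are clear for heavy facilities. For a segment we have $M>0$, so (14) gives $\operatorname{diam}(P)\le h(i_\mu)/3$. Hence $h(i)\ge\frac23h(i_\mu)$ and $\operatorname{diam}(P)\le h(i)/2$. Since $i_\mu$ is light, $c_P\le\frac73Mh(i_\mu)\le\frac72Mh(i)$. ◀

### Choosing the anchors

Let $P_i$ be a bundle of maximum capacity among those containing $i$, and call $\pi_i=u(P_i)$ the *rank* of $i$. For a client $j$, let $\theta_j$ be a median of the ranks in $N_j$, weighted by $z_{ij}$. Define

$$H_j=\{i\in N_j:\pi_i\ge\theta_j\},\qquad L_j=\{i\in N_j:\pi_i\le\theta_j\},$$

so that $z_j(H_j)\ge1/4$ and $z_j(L_j)\ge1/4$. We also use the larger set

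$$\Gamma_j=\{i\in F: d(i,j)\le7R_j,\ \pi_i\ge\theta_j\}\supseteq H_j.$$

We run a dual ascent in the style of Jain and Vazirani [12], and then prune in order of rank. Ordered pruning of this kind is also used in [16].

The ascent starts from $\alpha=0$ and maintains

$$\sum_{j:\,i\in\Gamma_j}\alpha_j\le\kappa_i\qquad\forall i\in F.\tag{15}$$

Scan the clients by nondecreasing $R_j$. Raise $\alpha_j$, possibly by zero, until (15) is tight for some facility of $\Gamma_j$. Call one such facility the *witness* of $j$.

A client $k$ *pays* facility $i$ if $\alpha_k>0$ and $i\in\Gamma_k$. Two witnesses $i$ and $i'$ *conflict* if some client pays both, or if $P_i\cap P_{i'}\ne\emptyset$. Scan the distinct witnesses by nonincreasing rank, and keep each one that conflicts with none kept before. The kept witnesses form the set $A$ of *anchors*. The bundles $P_a$ for $a\in A$ are pairwise disjoint.

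▶ **Lemma 11.** *Every client $j$ has an anchor $a(j)$ with $\pi_{a(j)}\ge\theta_j$ and $d(j,a(j))\le21R_j$.*

Proof. Let $w$ be the witness of $j$. If $w\in A$, take $a(j)=w$. Otherwise $w$ conflicts with an anchor $a$ with $\pi_a\ge\pi_w\ge\theta_j$, and we take $a(j)=a$.

Suppose that a client $k$ pays both $w$ and $a$. Since $w$ is tight once $j$ has been scanned, $k$ was scanned no later than $j$. Thus $R_k\le R_j$, and $d(j,a)\le7R_j+14R_k\le21R_j$.

Suppose instead that $v\in P_w\cap P_a$. By Lemma 10, $d(w,v)\le h(w)/2$ and $d(v,a)\le h(v)/2\le3h(w)/4$. By (13), $h(w)\le9R_j$. Hence $d(j,a)\le7R_j+\frac54\cdot9R_j\le21R_j$. ◀

### Opening facilities

We first gather the demand at the anchors, in two moves.

In the first move, client $j$ ships $b_jz_{ij}/z_j(L_j)$ units to each $i\in L_j$. Let $\ell_i$ be the amount that arrives at $i$, and let $s_i=\ell_i/x_i$. By (3),

$$s_i\le4u_i.\tag{16}$$

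If $s_i>0$, let $j(i)$ be a client of minimum $R_j$ among those that ship a positive amount to $i$, and put $r_i=R_{j(i)}$.

For each bundle $P$ with $s(P)>0$, choose a member $i$ of minimum $r_i$ among those with $s_i>0$, and attach $P$ to the anchor $a(P)=a(j(i))$. Since $i\in L_{j(i)}$, Lemma 11 gives

$$u(P)\le\pi_i\le\theta_{j(i)}\le u(P_{a(P)}).\tag{17}$$

Let $\mathcal P_a$ be the family of bundles attached to $a$.

In the second move, for each attached bundle $P$ and each $i\in P$, ship $\lambda_Ps_i$ units from $i$ to $a(P)$. This moves all the demand, because $\sum_{P\ni i}\lambda_Ps_i=\ell_i$. Define

$$\Lambda_a=\sum_{P\in\mathcal P_a}\lambda_P\,s(P),\qquad \tau_P=\sum_{i\in P}s_i\,d(i,a(P)).$$

Anchor $a$ has now gathered $\Lambda_a$ units. Algorithm 1 delivers them to their final destinations.

**Algorithm 1** Buying bundles and delivering the demand.

1. Buy $P_a$ for every $a\in A$. Set $O\leftarrow\emptyset$.
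2. For each $a\in A$ in turn, repeat the following while some of its $\Lambda_a$ units are undelivered.
   - *Sharing.* If $\sum_{P\in\mathcal P_a}\lambda_P\,s(P\setminus O)\le\Lambda_a/2$, deliver all remaining units to $O$, sending at most $2s_i\sum_{P\in\mathcal P_a:\,i\in P}\lambda_P$ to each $i\in O$.
   - Otherwise, choose $P\in\mathcal P_a$ with $s(P\setminus O)>0$ that minimizes $(c_P+\tau_P)/s(P\setminus O)$.
     - *Purchase.* If at least $s(P\setminus O)$ units remain, buy $P$, deliver $s_i$ units to each $i\in P\setminus O$, and set $O\leftarrow O\cup P$.
     - *Overflow.* If fewer remain, deliver them all to the facilities of $P_a$, in proportion to their capacities.

The sharing step is possible because its condition is equivalent to $\sum_{P\in\mathcal P_a}\lambda_Ps(P\cap O)\ge\Lambda_a/2$, so the stated limits add up to at least $\Lambda_a$. Each purchase enlarges $O$, and each other step finishes an anchor. Hence there are at most $2|F|$ steps.

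### Connecting the opened facilities

We connect the core by the fractional wiring of [2]. Add $z_{ij}$ to the value of $y$ on the edge $ij$, for every $j\in K\setminus\{t\}$ and $i\in F$. If $U\subseteq V\setminus\{t\}$ contains such a client $j$, then by (4) the new vector has value at least $z_j(U)+z_j(V\setminus U)=1$ on $\delta(U)$. Fact 5 therefore gives a tree $T_K$ containing $K$.

For each bought bundle, add an edge from its first facility to a nearest point of $K$, together with the path along the bundle. We output a spanning tree of the resulting connected graph.

## 4 Analysis

### Feasibility of the solutions

Algorithm 1 delivers all demand to facilities of bought bundles, and these are connected to $t$. It remains to bound the loads.

▶ **Lemma 12.** *Algorithm 1 delivers at most $16u_i$ units to facility $i$.*

Proof. Purchases deliver at most $s_i$ to $i$, since they use $i$ only when it enters $O$. Sharing steps deliver at most $2s_i\sum_{P\ni i}\lambda_P=2s_ix_i\le2s_i$ in total. By (16), these two amounts sum to at most $12u_i$.

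An overflow at $a$ moves less than $s(P)\le4u(P)\le4u(P_a)$ units, by (16) and (17). It therefore gives at most $4u_i$ to each $i\in P_a$. Each anchor overflows at most once, and the bundles $P_a$ are disjoint. ◀

In the full algorithm, this procedure is applied to $F\setminus I$ with capacities $u_i/16$, so it respects the original capacities. The facilities of $I$ receive only part of the flow $\tilde g$, which also respects them. We connect $I$ to $t$ by applying Fact 5 to $192y$, which is allowed by (5). The resulting solution is feasible.

### Approximation Guarantee

We first prove Theorem 3, in the notation of its rounding procedure. We use the cut constraints in the following form.

▶ **Observation 13.** *If $\varphi\colon V\to\mathbb R_{\ge0}$ and $\varphi(t)=0$, then every client $j$ satisfies*

$$\sum_iz_{ij}\,\varphi(i)\le\sum_{vw\in E}y_{vw}\,|\varphi(v)-\varphi(w)|.$$

Proof. Apply (4) to $U=\{v:\varphi(v)>\xi\}$ and integrate over $\xi\ge0$. ◀

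▶ **Lemma 14.** *The tree $T_K$ costs at most $4Y$.*

Proof. For $j\in K\setminus\{t\}$, let $\varphi_j(v)=(R_j-d(j,v))^+$. Then $\varphi_j(t)=0$ and $\sum_iz_{ij}\varphi_j(i)\ge R_j/2$. Distinct core clients satisfy $d(j,k)>R_j+R_k$, so these functions have disjoint supports.

We claim that $\sum_j|\varphi_j(v)-\varphi_j(w)|\le d(v,w)$ for all $v,w$. This is clear if at most one of the functions is nonzero on $\{v,w\}$. Otherwise $\varphi_j(v)>0$ and $\varphi_k(w)>0$ for some $j\ne k$, and the sum equals

$$R_j+R_k-d(j,v)-d(k,w)\le d(v,w).$$

Observation 13 now gives $\sum_{j\in K\setminus\{t\}}R_j/2\le d(y)$. The left side is exactly the length added by the wiring. So the vector given to Fact 5 has length at most $2d(y)$, and $T_K$ has length at most $4d(y)$. ◀

▶ **Lemma 15.** $\sum_{P\in\mathcal P}\lambda_Pc_P\le4X+16Y$.

Proof. Consider one closed walk. Let $\Phi$ be the opening cost of its marked facilities plus $M$ times its length.

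For a segment $\{i_\mu,\dots,i_\nu\}$ other than the last, maximality gives

$$Mh(i_\mu)<3\sum_{l=\mu+1}^{\nu+1}\big(f_{i_l}+M\,d(i_{l-1},i_l)\big).$$

For the last segment, $h(i_\mu)\le d(i_\mu,t)$, which is at most the length of the walk after $i_\mu$. These bounds use disjoint terms of $\Phi$. So the terms $Mh(i_\mu)$ sum to at most $3\Phi$, and the prices of the segments sum to at most $4\Phi$.

The weighted average of $\Phi$ is at most $\sum_{i\text{ light}}f_ix_i+4Y$. The bundle of a heavy facility $i$ contributes at most $2f_ix_i$. ◀

The next lemma is the central step. Many clients may charge the same edge of the fractional tree. We show that, at each endpoint of the edge, all of them appear in a single constraint (15).

▶ **Lemma 16.** $\sum_{a\in A}c_{P_a}\le16X+192Y$.

Proof. Anchors are tight in (15), and no client pays two of them. With Lemma 10, this gives

$$\sum_{a\in A}c_{P_a}\le4\sum_{a\in A}\kappa_a\le4\sum_j\alpha_j\le16\sum_j\alpha_j\,z_j(H_j).$$

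Split $H_j$ into its heavy part $H_j^{\mathrm h}$ and its light part $H_j^{\mathrm l}$. A heavy facility has $\kappa_i=f_i$, so (2) and (15) give $\sum_j\alpha_jz_j(H_j^{\mathrm h})\le X$. It remains to prove

$$\sum_j\alpha_j\,z_j(H_j^{\mathrm l})\le12Y.\tag{18}$$

Light facilities have positive depth, so we may define

$$\varphi_j(v)=\max_{i\in H_j^{\mathrm l}}\Big(1-\frac{2\,d(v,i)}{h(i)}\Big)^+,$$

with $\varphi_j=0$ if $H_j^{\mathrm l}=\emptyset$. This function equals $1$ on $H_j^{\mathrm l}$. It vanishes at $t$ because $d(t,i)\ge h(i)$. By Observation 13,

$$z_j(H_j^{\mathrm l})\le\sum_{vw\in E}y_{vw}\,|\varphi_j(v)-\varphi_j(w)|.\tag{19}$$

Fix a point $v$, and suppose that $J=\{j:\varphi_j(v)>0\}$ is nonempty. For $j\in J$, let $i_j$ attain the maximum in $\varphi_j(v)$. Then $d(v,i_j)<h(i_j)/2$, and so

$$\tfrac12h(i_j)<h(v)<\tfrac32h(i_j).$$

Thus the depths of the facilities $i_j$ are within a factor $3$ of each other. Let $i^*$ have the largest rank among them. Every $j\in J$ satisfies $\pi_{i^*}\ge\pi_{i_j}\ge\theta_j$ and, by (13),

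$$d(j,i^*)\le R_j+\tfrac12h(i_j)+\tfrac12h(i^*)\le R_j+2h(i_j)\le7R_j.$$

So $i^*\in\Gamma_j$ for all $j\in J$. As $i^*$ is light, (15) yields $\alpha(J)\le Mh(i^*)$.

For any point $w$ and any $j\in J$, the term of $i_j$ in $\varphi_j(w)$ shows that

$$\varphi_j(v)-\varphi_j(w)\le\frac{2\,d(v,w)}{h(i_j)}\le\frac{6\,d(v,w)}{h(i^*)}.$$

For $j\notin J$ this difference is nonpositive. Therefore

$$\sum_j\alpha_j\big(\varphi_j(v)-\varphi_j(w)\big)^+\le6M\,d(v,w),$$

which also holds when $J$ is empty. Adding the same inequality with $v$ and $w$ exchanged gives $\sum_j\alpha_j|\varphi_j(v)-\varphi_j(w)|\le12M\,d(v,w)$. Multiplying (19) by $\alpha_j$ and summing over $j$ now proves (18). ◀

▶ **Lemma 17.** *The two moves and all sharing, purchase and overflow steps together cost at most $8X+32Y+269Z$.*

Proof. The first move costs at most $\sum_jb_jR_j=2Z$. The definition of $r_i$ also gives $\sum_{i:\,s_i>0}\ell_ir_i\le2Z$.

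Let $i\in P$ with $s_i>0$, and let $i'$ be the member of $P$ that determined $a(P)$. We have $r_{i'}\le r_i$, and $h(i)\le3r_i$ by (13). By Lemmas 10 and 11,

$$d(i,a(P))\le\tfrac12h(i)+22r_{i'}\le24r_i,\qquad h(a(P))\le27r_i.$$

Multiplying by $\lambda_Ps_i$ and summing over the attached bundles and their members gives

$$\sum_P\lambda_P\tau_P\le48Z,\qquad\sum_a\Lambda_a\,h(a)\le54Z.\tag{20}$$

The second move costs $\sum_P\lambda_P\tau_P\le48Z$. The sharing steps cost at most $2\sum_P\lambda_P\tau_P\le96Z$. An overflow at $a$ moves at most $\Lambda_a$ units over a distance of at most $\operatorname{diam}(P_a)\le h(a)/2$, so the overflows cost at most $27Z$.

For the purchases, let $W_a=\sum_{P\in\mathcal P_a}\lambda_P(c_P+\tau_P)$. Whenever a bundle is chosen at $a$, we have $\sum_{P\in\mathcal P_a}\lambda_Ps(P\setminus O)>\Lambda_a/2$. By averaging, the chosen bundle satisfies

$$c_P+\tau_P\le\frac{2W_a}{\Lambda_a}\,s(P\setminus O).$$

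A purchase costs at most $c_P+\tau_P$, including its shipments, and delivers $s(P\setminus O)$ of the $\Lambda_a$ units. So the purchases at $a$ cost at most $2W_a$. By Lemma 15 and (20), all purchases cost at most $8X+32Y+96Z$.

The coefficients of $Z$ sum to $2+48+96+27+96=269$. ◀

Adding the bounds of Lemmas 14, 16 and 17 gives $24X+228Y+269Z$. Together with Lemma 12, this proves Theorem 3.

**Proof of Theorem 1.** Return to the original instance and a feasible point $(x,y,z)$ of its LP. Suppose that Lemma 7 returned a solution $p$.

The shipments along $\tilde g$ cost at most $d(\tilde g)\le2Z$, and likewise $d(g)\le2Z$. Split the left side of (11) into the part $Z_1$ with $i\in I$ and the part $Z_2$ with $i\notin I$. Then $Z_1+Z_2\le3Z$. The shipments of Lemma 8 cost at most $4Z_1$.

Opening and connecting $I$ costs at most $192\sum_{i\in I}f_ix_i+384Y$. The three costs of $(x',y',z')$ satisfy

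$$X'=192\sum_{i\notin I}f_ix_i,\qquad Y'=192Y,\qquad Z'\le12Z_2.$$

By Theorem 3, the whole solution costs at most

$$4608X+44160Y+2Z+4Z_1+3228Z_2\ \le\ 44160\,(X+Y+Z).$$

It remains to find a point that is rounded rather than separated. For a root $t$ and a bound $B$, let $\mathcal Q$ be the convex hull of the integral points of cost at most $B$. Its vertices have polynomial encoding length. Given any rational point, we test the constraints of $\mathrm{LP}(b,u)$ and the inequality $X+Y+Z\le B$, and then run the algorithm of Section 3. In polynomial time, we obtain either a hyperplane separating the point from $\mathcal Q$ or a solution of cost at most $44160B$.

Given a separation oracle, the ellipsoid method finds a point of $\mathcal Q$ or reports that $\mathcal Q$ is empty in oracle-polynomial time [9, Theorem 6.4.1]. Run it with our procedure as the oracle, and stop as soon as a solution appears. If the method returns a point of $\mathcal Q$, apply the procedure to that point, which cannot be separated. Trying all roots, we thus obtain a solution whenever $B\ge\mathsf{OPT}$.

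All solution costs are multiples of one positive rational of polynomial encoding length. Binary search over these multiples finds a value $B$ at which we succeed, such that $B=0$ or we fail at the preceding multiple. Then $B\le\mathsf{OPT}$, and the solution costs at most $44160\cdot\mathsf{OPT}$. ◀

**Proof of Corollary 2.** Consider one facility, with loads restricted to at most $b(D)$. Let $U_{-1}$ be its largest load of cost zero. For $l\ge0$, let $U_l$ be its largest load of cost at most $2^l$. These values can be found by binary search, and polynomially many indices $l$ cover all finite costs.

Replace the facility by copies at the same location: one of cost $0$ and capacity $U_{-1}$, and for each $l\ge0$ one of cost $2^l$ and capacity $U_l-U_{l-1}$. Omit copies of capacity zero.

A load of cost zero fits in the free copy. A load of cost $c\in(2^{l-1},2^l]$ fits in the copies up to index $l$, which cost less than $2^{l+1}<4c$. Conversely, if the highest open copy has index $l$, the total load is at most $U_l$, so its original cost is at most the cost of that copy. Distances are unchanged, so the corollary follows from Theorem 1. ◀

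## 5 Hardness Results

In the capacitated connected minimum sum of radii problem, solutions are as in Section 2. The objective is that of [2] with $M=1$:

$$\sum_{i\in S}m_i\rho_i+\sum_{e\in T}d_e,\qquad\text{where }\rho_i=\max\big(\{0\}\cup\{d(i,j):\sigma_{ij}>0\}\big).$$

The *group Steiner tree* problem asks for a shortest tree in a metric that meets each of $k$ given groups of points. Halperin and Krauthgamer [11] proved that, for every fixed $\varepsilon>0$, it has no polynomial-time $O(\log^{2-\varepsilon}k)$-approximation unless NP has quasi-polynomial Las Vegas algorithms. Theorem 4 therefore follows from the next statement.

▶ **Theorem 18.** *Let $\beta\ge1$ be a constant, and let $\gamma(k)\ge1$ be polynomially bounded. Suppose that a polynomial-time algorithm for capacitated connected minimum sum of radii, with $k$ clients and splittable demands in binary, returns solutions with loads at most $\beta u_i$ and cost at most $\gamma(k)\cdot\mathsf{OPT}$. Then group Steiner tree with $k$ groups has a polynomial-time $2\gamma(k)$-approximation.*

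Proof. Let $G_1,\dots,G_k$ be nonempty groups in a metric on a set $V_0$, and let $L^*$ be the optimum. The case $L^*=0$ is easy to detect, so after scaling we assume $L^*\ge1$. Let $\Delta=|V_0|\cdot\operatorname{diam}(V_0)$, which bounds the length of every tree in $V_0$. Let $N=\sum_l|G_l|$, and choose an integer

$$Q>\max\{\beta N,\ k\,\gamma(k)(\Delta+1)\}$$

of polynomial encoding length.

For each $l$, create a client $j_l$ of demand $Q^l$ at distance $\Delta_l=\Delta Q^{k-l}$ from every point of $V_0$. Set $d(j_l,j_{l'})=\Delta_l+\Delta_{l'}$ for $l\ne l'$. This is a metric. At each point of $G_l$, place a facility of *type* $l$, with capacity $Q^l$ and parameter $m_i=1/(k\Delta_l)$. The instance has polynomial size.

Given an optimal group Steiner tree, open one facility of each type $l$ on it and assign $j_l$ to that facility. This shows $\mathsf{OPT}\le L^*+1$. The algorithm therefore returns a solution of cost at most $\gamma(k)(L^*+1)<Q/k$.

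In this solution, no facility of type greater than $l$ serves $j_l$, since its radius alone would cost at least $Q/k$. The facilities of type less than $l$ serve at most $\beta NQ^{l-1}<Q^l$ units in total. Hence a facility of type $l$ is open, for every $l$.

If the returned tree avoids the clients, it gives a group Steiner tree of no greater length. Otherwise it has length at least $\Delta$, and we replace it by any spanning tree of $V_0$. In both cases we obtain a group Steiner tree of length at most $\gamma(k)(L^*+1)\le2\gamma(k)L^*$. ◀

The reduction uses exponentially large demands and facility-dependent parameters $m_i$. It does not settle the sum of radii objective with unit demands.
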